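# Almost Global Oscillation Damping of a Nondegenerate Rigid Pendulum-like Platform using Stroke-Limited Moving Masses

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a hanging platform that carries a manipulator and is balanced by two moving masses. The existing stability result for this system is local, uses high gains, and needs the balancing position of the masses. We prove that a spring-damper law with a slow, gated integrator drives almost every initial state exponentially to the level pose. The masses stay inside a prescribed stroke, and their control law does not use the balancing position. We assume a rigid suspension, ideal yaw and manipulator servos, a stiffness above an explicit threshold, an initial integrator value outside a null set, and an explicit nondegeneracy condition on the stroke. For rails that cross on the suspension axis, this condition holds on every stroke if the center of mass is not above the rails. On short strokes of such rails, it holds exactly when local exponential stabilization by $C^1$ feedback is possible.

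*Keywords:* under-actuated system, almost global stability, energy shaping, moving mass control

## 1. Introduction

A manipulator that hangs from a helicopter or a crane can work far from its carrier, but its platform swings. Kim et al. (2018) proposed to suppress the swing with two masses sliding on the platform. Roll and pitch have no actuator, so the masses must both remove the swing and balance the arm.

The main theorem of Kim et al. (2018) uses partial feedback linearization (PFL; Spong, 1994). It asserts exponential stability for sufficiently large gains, once yaw and arm have converged. The proof is a local sketch, the balancing position must be known, and no stroke limit is imposed.

Later suspended platforms use thrusters. Sarkisov et al. (2020) report local stability and study large swings by simulation, and Kong et al. (2026) give full-scale experiments. Chaturvedi and McClamroch (2007) stabilized a hanging 3D pendulum almost globally, using external torques. Closer to our actuation, Cho and McClamroch (2002) controlled a pivoted body with two proof masses, and Kim and Agrawal (2009) balanced an air-bearing simulator with sliding masses. Shen et al. (2003) gave dissipation conditions for a pivoted body with elastic parts. Gutiérrez-Frias et al. (2009) damped a planar pendulum by PD control of one sliding mass. To our knowledge, no almost global result is available for a spatial pendulum driven by two moving masses.

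This paper proves one for the rigid model of Kim et al. (2018), with their PFL servos for yaw and arm and under a nondegeneracy condition. The result includes the servo transients, allows any positive damping, respects the stroke, and removes the balancing position from the moving-mass law.

The controller combines known tools: energy shaping with damping injection (Takegaki and Arimoto, 1981), a barrier potential (cf. Tee et al., 2009), and low-gain integral action (Desoer and Lin, 1985). The new step is a classification, at every energy, of the swings that put a constant load on both masses and hence escape the dampers. It uses singularity analysis in the tradition of Kowalevski (1889). See Demina (2018) for the use of Puiseux series to study invariant algebraic curves.

Section 2 gives the model and a limitation of the high-gain law. Section 3 states and proves the main theorem. Section 4 evaluates it on an example, and Section 5 closes the paper.

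## 2. System Modeling and Problem Definition

### 2.1 System description and control goal

The wires and the platform form one rigid body, with positive definite central inertia, that turns about a fixed pivot. Its attitude is $R=R_z(\gamma)R_y(\beta)R_x(\alpha)$. In the platform frame, the upward vertical is
$$\Gamma=(-\sin\beta,\ \cos\beta\sin\alpha,\ \cos\beta\cos\alpha),$$
and the masses $m_1,m_2$ are located at
$$p_1=(q_1,d_1,-h_1),\qquad p_2=(d_2,q_2,-h_2),\qquad h_1,h_2>0 .$$
The rails are *centered* if $d_1=d_2=0$ and $h_1=h_2=h$. Write $q=(q_1,q_2)$ and $M_m=\operatorname{diag}(m_1,m_2)$, and let $m$ be the total mass. With arm coordinates $q_r$ and $\mathbf q=(\alpha,\beta,\gamma,q,q_r)$, Lagrange's equations are
$$\mathbf M\ddot{\mathbf q}+\mathbf C\dot{\mathbf q}+\mathbf g=(0,0,\tau_{yaw},\tau_m,\tau_r).\tag{1}$$

Let $x=(\alpha,\beta,q)$ and $z=(\gamma,q_r)$, where $(\alpha,\beta)$ ranges over the whole torus. The roll and pitch axes are orthogonal, so the block $M_{xx}$ is positive definite everywhere, even at $\cos\beta=0$. Given $\tau_m$ and $\ddot z$, the $x$-rows of (1) therefore determine $\ddot x$, and the $z$-rows give smooth inputs $\tau_{yaw},\tau_r$. Following Kim et al. (2018), we use these inputs to impose
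$$\ddot z=-D_z\dot z-K_z(z-z^{ref}),\qquad D_z,K_z\succ0 .\tag{2}$$
The servo error is $\tilde z=(z-z^{ref},\dot z)$.

For $q_r=q_r^{des}$, let $J(q)$ and $c(q)$ be the inertia tensor and first mass moment of the whole system about the pivot, in the platform frame. The center of mass is below the pivot, so
$$c(q)=\big(m_1(q_1-q_1^*),\ m_2(q_2-q_2^*),\ -\ell\big),\qquad \ell>0 .\tag{3}$$
This defines the balancing position $q^*$. The gravitational potential $U$ equals $g\Gamma^Tc$ at $q_r=q_r^{des}$.

The *stroke* is a bounded open rectangle $\mathcal Q\ni q^*$. The goals are:

1. $R\to R_z(\gamma^{des})$ and $q_r\to q_r^{des}$.
2. $q\to q^*$, and all velocities tend to zero.
3. $q(t)\in\mathcal Q$ for all $t\ge0$.

We call this rest state the *target*. Its attitude has two sets of Euler angles, $(0,0,\gamma^{des})$ and $(\pi,\pi,\gamma^{des}+\pi)$.

### 2.2 Motivating example using the high-gain law

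Let $x_c$ be the horizontal position of the center of mass, and let $\bar M$ be the inertia matrix in the coordinates $(x_c,q)$. With scalar gains, and their common factor absorbed, the law of Kim et al. (2018) is
$$\ddot q=\bar M_{cm}^T(D_c\dot x_c+K_cx_c)-D_m\dot q-K_m(q-q^*).\tag{4}$$
Take centered rails, $q^*=0$, and diagonal $J(0)$ with $J_{22}\ne\ell h$. The linearized pitch channel is
$$a(\ddot x_c+\omega^2x_c)+b\ddot q_1=0,$$
where $a=J_{22}m^2/\ell^2$, $b=mm_1(\ell h-J_{22})/\ell^2$ and $\omega^2=g\ell/J_{22}$. With $\mu=b^2/a$, the closed-loop polynomial is
$$(s^2+\omega^2)(s^2+D_ms+K_m)+\mu s^2(D_cs+K_c).$$
For positive gains, it is Hurwitz exactly when
$$\omega^2D_mD_c+(D_m+\mu D_c)(K_cD_m-K_mD_c)>0 .$$
This fails whenever $K_c=D_c$, $K_m=2D_m$ and $D_m>\omega^2$. Large gains with $D_c,K_c\gg D_m,K_m$ are therefore not sufficient by themselves, even locally.

## 3. Oscillation Damping Control with Almost Global Convergence

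### 3.1 Locked pendulum and nondegeneracy

Fix $q$ and $z$, with $q_r=q_r^{des}$. Put $u=\dot\alpha$, $v=\dot\beta$, $\kappa=\cos\beta$, $\sigma=\sin\beta$, and
$$P=J_{12}\cos\alpha-J_{13}\sin\alpha,\qquad S=J_{22}\cos^2\alpha-2J_{23}\sin\alpha\cos\alpha+J_{33}\sin^2\alpha,$$
$$G=c_2\sin\alpha-\ell\cos\alpha,\qquad N_1=d_1\sin\alpha-h_1\cos\alpha,\qquad N_2=q_2\sin\alpha-h_2\cos\alpha .$$
A prime denotes $d/d\alpha$. Note that $S>0$ for real $\alpha$. The body angular velocity is $\Omega=(u,v\cos\alpha,-v\sin\alpha)$. The roll equation, pitch equation and energy integral of this *locked pendulum* are
$$J_{11}\dot u+P\dot v-\tfrac12S'v^2+gG'\kappa=0,\tag{5}$$
$$\tfrac{d}{dt}(Pu+Sv)=g(G\sigma+c_1\kappa),\tag{6}$$
$$\tfrac12J_{11}u^2+Puv+\tfrac12Sv^2+g(G\kappa-c_1\sigma)=H .\tag{7}$$
The force that holds mass $j$ in place is $m_jk_j$, where $k_j=e_j^T(\dot\Omega\times p_j+\Omega\times(\Omega\times p_j)+g\Gamma)$. Explicitly,
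$$N_1\dot v+2N_1'uv-q_1v^2-g\sigma=k_1,\tag{8}$$
$$h_2\dot u-q_2u^2+\sin\alpha\,(g\kappa-N_2v^2-d_2\dot v)=k_2 .\tag{9}$$
The locked pendulum hangs at $\Gamma=-c/|c|$. The two corresponding points of the torus are exchanged by the symmetry $(\alpha,\beta)\mapsto(\alpha+\pi,\pi-\beta)$ of (5)–(9).

A position $q$ is *admissible* if the following three conditions hold.

**(A1)** No nonzero solution of (5)–(6), linearized at the hanging equilibrium, has $\delta k_1\equiv\delta k_2\equiv0$.

**(A2)** Neither of these two pairs of equalities holds:
$$\{J_{12}=0,\ J_{11}=(\ell+ic_2)(h_2+2iq_2)\},\qquad \{J_{12}=2c_2q_1,\ J_{22}=(\ell+ic_1)(h_1+2iq_1)\}.$$

**(A3)** The rails are centered, or else $q_2h_1\ne d_1h_2$ and no $\alpha\in\mathbb C$ satisfies both
$$N_1+2N_2=-i(2q_1+d_2),\qquad S=(G+ic_1)(N_1+2iq_1).\tag{10}$$

Let $J_\parallel$ be the upper left $2\times2$ block of $J(q^*)$.

**Proposition 1.** *The admissible positions form an open set. Moreover:*

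(a) *For centered rails, $q^*$ is admissible if and only if*
$$\det(J_\parallel-\ell hI)\neq0 .\tag{11}$$

(b) *For centered rails with $\ell\ge mh$ (center of mass not above the rails), every $q\in\mathbb R^2$ is admissible.*

(c) *If $q_2^*h_1\ne d_1h_2$, then $q^*$ is admissible for the inertia $J+jI$, for all but finitely many $j\geq0$.*

(d) *If (A1) fails at $q^*$, then under (2) with $z^{ref}=(\gamma^{des},q_r^{des})$, no time-invariant $C^1$ feedback $\tau_m$, static or dynamic, makes the target exponentially stable.*

*Proof.* Condition (A1) is an observability condition and hence open, and (A2) is clearly open. The first equation of (10) is a quadratic in $e^{i\alpha}$ with nonzero extreme coefficients. Its two roots vary continuously, so (A3) is open.

At $q^*$, a mode $(\delta\alpha,\delta\beta)$ is an eigenvector of $J_\parallel$, with eigenvalue $\lambda$ and squared frequency $g\ell/\lambda$. By (8)–(9), it has $\delta k=0$ exactly when
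$$(\lambda-\ell h_2)\delta\alpha=(\lambda-\ell h_1)\delta\beta=0 .$$
Since $c_1=c_2=0$, either pair in (A2) produces such a mode. Thus (A1) implies (A2) at $q^*$, which gives (a). For (c), the displayed equations exclude finitely many $j$. Each root of the first equation of (10) excludes at most one more, since $S$ becomes $S+j$.

For (b), suppose that a mode with frequency $\omega$ has $\delta k=0$. Its rotation vector is $a=(\delta\alpha,\delta\beta\cos\alpha,-\delta\beta\sin\alpha)\neq0$. Then $\delta k_j=-e_j^T(a\times w)$, where $w=g\Gamma-\omega^2he_3$. The Rayleigh quotient and the parallel axis theorem give
$$\omega^2a^TJa=g|c|\,|a\times\Gamma|^2,\qquad a^TJa>|a\times c|^2/m .$$
Hence $\omega^2h<gmh/|c|\le g\Gamma_3$, that is, $w_3>0$. The vector $a\times w$ is parallel to $e_3$ and orthogonal to $w$, so it vanishes. Therefore $w$, like $a$, is orthogonal to $(0,\sin\alpha,\cos\alpha)$. At the equilibrium with $\cos\alpha,\cos\beta>0$, this inner product is $g\cos\beta-\omega^2h\cos\alpha\ge w_3>0$, a contradiction.

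If $J_{11}=(\ell+ic_2)(h+2iq_2)$, then $J_{11}=h(\ell^2+c_2^2)/\ell\le(\ell^2+c_2^2)/m$. This contradicts the parallel axis theorem. The same argument applies to $J_{22}$, and (b) follows.

For (d), the linearized plant on $\tilde z=0$ is $M_{xx}\delta\ddot x+\nabla^2U\,\delta x=(0,\tau_m)$. A mode violating (A1) gives $a=(\delta\alpha,\delta\beta,0,0)$ with $\nabla^2U\,a=\omega^2M_{xx}a$. Then $y=a^TM_{xx}\delta x$ satisfies $\ddot y=-\omega^2y$ for every input, so no closed-loop linearization is Hurwitz. ∎

### 3.2 Control law and main result

Let $\Psi$ be smooth on $\mathcal Q$, tend to $+\infty$ at its boundary, and satisfy
$$\nabla^2\Psi\succ \frac g\ell M_m^2 .\tag{12}$$
The controller state $\theta=(\xi,\gamma_o)$ consists of a bias force and a yaw offset. For any $D\succ0$, define
$$\begin{aligned}\tau_m&=\xi-\nabla\Psi(q)-D\dot q,& z^{ref}&=(\gamma^{des}+\gamma_o,\ q_r^{des}),\\ \dot\xi&=\epsilon\chi\,(\Gamma_1,\Gamma_2),&\dot\gamma_o&=\epsilon\chi\,(\gamma_o^*-\gamma_o).\end{aligned}\tag{13}$$
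Here $\gamma_o^*=0$ if $\cos\beta>0$ and $\gamma_o^*=\pi$ otherwise. The offset only accounts for the two sets of Euler angles. The shaped energy is
$$E=\tfrac12\dot x^TM_{xx}\dot x+U+\Phi,\qquad \Phi(q)=\Psi(q)-\xi^Tq-\min_{p\in\mathcal Q}\big(\Psi(p)-\xi^Tp\big).\tag{14}$$
Put $\bar c=\sup_{\mathcal Q}|(c_1,c_2)|$.

Call the system with $\epsilon=0$ *frozen*, and call its equilibria with $\Gamma=-c/|c|$ *hanging*. Let $\mathcal A$ be the set of plant and controller states whose frozen solution converges to a hanging equilibrium.

Fix a compact set $\Theta$ of initial controller states. A *gate* is a smooth function $\chi\ge0$ of the state such that:

- $\chi>0$ at all hanging equilibria, and $\operatorname{supp}\chi\subset\{\Gamma_3>0\}$;
- $\operatorname{supp}\chi\cap\{\theta\in\Theta\}$ is a compact subset of $\mathcal A$.

The first property makes (13) smooth. Remark 6 gives an explicit gate.

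**Theorem 2.** *Consider (1), (2) and (13) with (12), and assume that every point of $\mathcal Q$ is admissible. Then gates exist, and there is a null set $Z\subset\mathbb R^2$ with the following property. For every compact $\Theta$ and every gate, there is $\epsilon^*>0$ such that, for $0<\epsilon<\epsilon^*$ and $\theta(0)\in\Theta$:*

(i) *The target, with $\xi=\nabla\Psi(q^*)$ and $\gamma_o=\gamma_o^*$, is exponentially stable.*

(ii) *Every solution with $q(0)\in\mathcal Q$ exists for all $t\ge0$, and $q(t)$ stays in a compact subset of $\mathcal Q$.*

(iii) *If $\xi(0)\notin Z$, the solution converges exponentially to the target from an open set of plant states that has full measure among those with $q\in\mathcal Q$.*

(iv) *Whether or not $\xi(0)\in Z$, it does so from every plant state with $\tilde z=0$ and $E<-g\bar c$.*

We first classify the motions that the dampers cannot sense. We then treat the frozen system and finally close the integral loop.

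### 3.3 First part of the proof: motions with constant load

**Lemma 3.** *Let $q$ be admissible. A nonconstant solution of (5)–(6) with constant $k=(k_1,k_2)$ is of one of two types.*

**(W)** *$\cos\beta\equiv0$, with $J_{13}\neq0$, $\ell J_{12}+c_2J_{13}=0$ and $k=(-g\operatorname{sgn}J_{13},\,-q_2g\ell/|J_{13}|)$.*

**(S)** *$\alpha$ is constant and $\beta$ oscillates between two zeros of $\cos\beta$, with $q_1=0$ and $k=0$.*

*Proof.* Put $\zeta=e^{i\alpha}$ and $\eta=e^{i\beta}$. These are analytic functions of time. They generate with $u,v$ a field $\mathbb K=\mathbb C(\zeta,\eta,u,v)$, which is closed under $d/dt$ by (5)–(6).

For a Puiseux series in decreasing powers, $\deg$ denotes the top exponent, with $\deg0=-\infty$. We write $F\sim F_1$ if the leading terms agree. Throughout, $\lambda=\deg u$ and $\nu=\deg v$.

*Step 1: $u$ and $v$ are algebraic over $\mathbb C(\zeta,\eta)$.* Write (7) as $T(u,v)=H-U$, a nonzero element of $\mathbb K$. It suffices to find a nontrivial homogeneous relation between $u$ and $v$. Such a relation makes their ratio algebraic, and (7) then fixes the scale.

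If $\zeta,\eta$ are algebraically dependent, differentiate a relation of minimal degree. Otherwise, eliminate $\dot v$ from (8) by (5)–(6). This gives $Q(u,v)=f\in\mathbb C(\zeta,\eta)$, where the coefficients of the quadratic form $Q$ are rational in $\zeta$ and regular for real $\alpha$. At a real zero of $N_1$, the form $Q=2N_1'uv-q_1v^2$ is indefinite while $T$ is definite. Hence $(H-U)Q-fT=0$ is a nontrivial relation.

*Step 2: expansions in $\zeta$.* Suppose that $\mathbb K$ is embedded in a field of Puiseux series in decreasing powers of $\zeta$, and that
$$\deg\big(\dot F-i(\deg F)uF\big)<\deg(uF)\qquad\text{for all nonzero }F\in\mathbb K .\tag{15}$$
We claim that $\deg\eta=0$, $\deg\kappa<0$ and $\lambda\le0$. We use $\sin\alpha\sim\zeta/(2i)$, $N_1'\sim iN_1$ and
$$N_1\sim-\tfrac12(h_1+id_1)\zeta,\qquad N_2\sim-\tfrac12(h_2+iq_2)\zeta,\qquad G\sim-\tfrac12(\ell+ic_2)\zeta .$$

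Suppose that $\rho=\deg\eta\ne0$. Then (15) with $F=\eta$ gives $v\sim\rho u$. Also $\deg\kappa=|\rho|$ and $\sigma\sim-i(\operatorname{sgn}\rho)\kappa$. The only possible balance in (9) is $N_2v^2\sim g\kappa$, so $1+2\nu=|\rho|>0$. Then (8) gives $i(\nu+2)N_1uv\sim g\sigma$. Dividing the two relations,
$$(\nu+2)(h_1+id_1)=-|\rho|(h_2+iq_2).$$
The real parts have opposite signs, a contradiction. Thus $\deg\eta=0$, and (15) gives $\nu<\lambda$.

Unless $v=0$ or $\nu=-2$, the first three terms of (8) sum to a series of degree $1+\lambda+\nu$, which must be nonpositive. In every case $\nu<-\frac12$, and $\nu<-1$ if $\lambda>0$.

Suppose that $\lambda>0$. Then (9) gives
$$(ih_2\lambda-q_2)u^2\sim-g\kappa\sin\alpha,\qquad \deg\kappa=2\lambda-1>-1 .$$
If $\deg\kappa<0$, then $\deg\dot\kappa=\deg\kappa+\lambda>-1$, contradicting $\dot\kappa=-\sigma v$. So $\deg\kappa=0$ and $\lambda=\frac12$. Now (7) gives $\frac12J_{11}u^2\sim-gG\kappa$, and division yields $J_{11}=(\ell+ic_2)(h_2+2iq_2)$. If $P\not\equiv0$, the left side of (6) has degree 2 and the right side has degree at most 1. Hence $J_{12}=0$, which violates (A2).

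Therefore $\lambda\le0$. Every term of (9) other than $g\kappa\sin\alpha$ now has degree below 1, so $\deg\kappa<0$.

*Step 3: $\zeta$ and $\eta$ are algebraically dependent.* Suppose not. By Step 1 and Puiseux's theorem, $\mathbb K$ embeds in the Puiseux series in $1/\zeta$ with coefficients algebraic over $\mathbb C(\eta)$. Derivations extend uniquely to algebraic extensions, so $d/dt=u\partial_\alpha+v\partial_\beta$, with the partial derivatives acting termwise. Here $\deg\kappa=0$.

If $\nu<\lambda$, then (15) holds and Step 2 gives a contradiction. So $\lambda\le\nu$, and $\deg\dot F\le\nu+\deg F$ for all $F$. Equations (9) and (7) give, in turn,
$$N_2v^2\sim g\kappa,\quad \nu=-\tfrac12,\qquad Sv^2\sim-2gG\kappa,\quad \deg S=2 .$$
Let $a$ be the coefficient of $\zeta^0$ in $u/v$. The coefficient of $\zeta^0$ in $\dot v/v^2$ is then $-\frac i2a-\frac{\sigma}{2\kappa}$. Dividing (6) by $Sv^2$ gives $\frac{3i}2a-\frac\sigma{2\kappa}=-\frac\sigma{2\kappa}$, so $a=0$. The coefficient of $\zeta^0$ in (8) now reads
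$$-g\sigma\Big(1+\frac{h_1+id_1}{2(h_2+iq_2)}\Big)=k_1 .$$
The bracket is nonzero and $\sigma$ is not constant, a contradiction.

*Step 4: zeros and poles of $\zeta$.* By Steps 1 and 3, $\mathbb K$ is the function field of a compact connected Riemann surface $\Sigma$. Complex conjugation is a conjugate-linear automorphism of $\mathbb K$ that fixes $u,v$ and inverts $\zeta,\eta$. It transfers statements about their poles to their zeros.

At a pole of $\zeta$ we have $\dot F=iu\zeta\,dF/d\zeta$, so (15) holds. Consequently, at every zero or pole of $\zeta$, the function $\eta$ is finite and nonzero, $\kappa$ vanishes, and $u$ is finite.

If $\beta$ is constant, then $\zeta$ has a pole, so $\kappa\equiv0$. Equation (5) gives $\dot u=0$, and (6) gives $P'u^2=gG\sigma$ for all $\alpha$. Thus $J_{13}u^2=g\sigma\ell$ and $J_{12}u^2=-g\sigma c_2$. This is type (W). From now on, $\beta$ is not constant.

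*Step 5: poles of $\eta$.* Expand in decreasing powers of $\eta$ at any such pole, and put $\mathcal D=\eta\,d/d\eta$, so that $d/dt=iv\mathcal D$. By Step 4, $\alpha$ tends to some $\alpha_0\in\mathbb C$. Hence $\lambda<\nu$ and $\deg\dot u<2\nu$. Equation (8) forces $\nu\ge\frac12$.

The function $Y=g\kappa/v^2$ therefore has a finite limit $Y_0$, which is nonzero exactly when $\nu=\frac12$. Divide (8), (9), (7) and (5) by $v^2$ and use $\sigma\sim-i\kappa$. At $\alpha_0$ we obtain
$$\begin{gathered}Y_0=-\nu N_1-iq_1,\qquad \sin\alpha_0\,(Y_0-N_2-i\nu d_2)=0,\\ S+2(G+ic_1)Y_0=0,\qquad i\nu P-\tfrac12S'+G'Y_0=0 .\end{gathered}\tag{16}$$

If $Y_0=0$, then $S(\alpha_0)=0$, so $\alpha_0$ is not real. It follows that $N_1=-iq_1/\nu$ and $N_2=-i\nu d_2$. For centered rails this is impossible, because $N_2$ has only real zeros. Otherwise, the identity
$$\operatorname{Re}N_j(\alpha_0)=N_j(\operatorname{Re}\alpha_0)\cosh(\operatorname{Im}\alpha_0)$$
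gives a common real zero of $N_1$ and $N_2$. Then $q_2h_1=d_1h_2$, violating (A3). So $Y_0\ne0$ and $\nu=\frac12$.

If $\sin\alpha_0=0$, the third equation of (16) gives $J_{22}=(\ell+ic_1)(h_1+2iq_1)$ or its complex conjugate, which is equivalent. The imaginary part of the fourth gives $J_{12}=2c_2q_1$. This violates (A2).

Hence $\sin\alpha_0\ne0$, and (16) implies (10). By (A3), only centered rails remain. Choose the unit of length so that $h=1$.

*Step 6: $u$ vanishes at each pole of $\eta$.* Suppose not. Since $u=iv\mathcal D\alpha$, we have $\alpha-\alpha_0\sim a\eta^{-r}$ with $a\ne0$ and $0<r\le\frac12$. Put
$$w=\mathcal Dv/v=\tfrac12(1-\mathcal DY/Y)+O(\eta^{-2}).$$
Equations (8) and (9) become
$$N_1w+2N_1'\mathcal D\alpha+iq_1+Y=O(\eta^{-1}),\tag{17}$$
$$-\mathcal D^2\alpha-w\mathcal D\alpha+q_2(\mathcal D\alpha)^2+\sin\alpha\,(Y-N_2)=O(\eta^{-1}).\tag{18}$$
Let $X=\cot\alpha_0$ and $b=r(\frac12-r)\in[0,\frac1{16}]$, so that $Y_0=(q_2-X)\sin\alpha_0$. Equation (18) gives $Y=Y_0+ya\eta^{-r}+o(\eta^{-r})$, where
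$$y=\big(1+q_2X-b(1+X^2)\big)\sin\alpha_0 .$$
The coefficient of $a\eta^{-r}$ in (17) is
$$(\tfrac12-2r)\sin\alpha_0+\Big(1-\frac{r\cos\alpha_0}{2Y_0}\Big)y=0 .$$
Thus $X$ is a root of the real polynomial
$$p(X)=(1-4r)(q_2-X)+\big(2q_2-(2+r)X\big)\big(1+q_2X-b(1+X^2)\big).$$

All roots of $p$ are real. To see this, use the symmetry $(X,q_2)\mapsto(-X,-q_2)$ to assume $q_2\ge0$.

- If $q_2=0$, then $p=-X[3-3r-(2+r)b(1+X^2)]$, and $3-3r>(2+r)b$.
- If $q_2>0$, then $p(0)=q_2(3-4r-2b)>0$ and $p(q_2)=-rq_2(1-b)(1+q_2^2)<0$. For $b>0$, the cubic has a positive leading coefficient and hence three real roots. For $b=0$, it is a quadratic with a sign change.

So $X$ and $\alpha_0$ are real, and (10) gives $X=2q_2/3$. Since $Y_0\ne0$, we have $q_2\ne0$. But then
$$\frac{3p(2q_2/3)}{q_2}=(\tfrac12-r)\big(6-2r(1-r)\big)+2(1-r)\big(\tfrac23-\tfrac49b\big)q_2^2>0,$$
a contradiction.

*Step 7: $u\equiv0$.* By Steps 4 and 6, a pole of $u$ can lie only where $\zeta$ and $\eta$ are finite and nonzero. At such a pole, write $d/dt=f\,d/ds$ in a local coordinate $s$, and let $\deg$ be the pole order. Then $\lambda,\nu\le\deg f$, and $\deg\dot F=\deg F+\deg f+1$ whenever $F$ has a pole.

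In (9), only the term with $v^2$ can balance $\dot u$, so $\nu>\lambda$. Then (7) forces $S=0$ at this point, so $\alpha$ is not real and $N_1\ne0$. The term $N_1\dot v$ in (8) has degree above $2\nu$ and cannot be balanced. Thus $u$ has no pole on $\Sigma$. It has a zero by Step 6, so $u\equiv0$.

Now $\alpha\equiv\alpha_0$ is real, and (16) gives
$$q_1=c_1=P=0,\qquad N_1=-2Y_0,\quad N_2=Y_0,\quad S=-2GY_0,\quad S'=2G'Y_0 .$$
For motions with $\alpha\equiv\alpha_0$, equations (5), (6), (8) and (9) reduce to
$$G'(g\kappa-Y_0v^2)=0,\quad 2Y_0\dot v=-g\sigma,\quad k_1=0,\quad k_2=(g\kappa-Y_0v^2)\sin\alpha_0 .$$
If $G'=0$, then $\alpha_0$ is the roll angle of a hanging equilibrium. The small pitch oscillation about it has $\delta k=0$, violating (A1). Therefore $g\kappa=Y_0v^2$ and $k=0$, which is type (S). ∎

Define $Z$ as the set of vectors $\nabla\Psi(q)+M_mk$, where $q\in\mathcal Q$ and $(q,k)$ is as in (W) or (S). The polynomial $\ell J_{12}+c_2J_{13}$ contains the monomial $m_1m_2h_1q_1q_2$, so it is nonzero. In both cases $q$ thus lies in a null set and $k$ is a smooth function of $q$. Hence $Z$ is null.

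### 3.4 Second part of the proof: the frozen system

**Lemma 4.** *Under the assumptions of Theorem 2, the frozen system has the following properties.*

(a) *Every solution exists for $t\ge0$ and stays in a compact subset of the state space.*

(b) *For each $\theta$ there are exactly two hanging equilibria. They depend smoothly on $\theta$, and the plant linearization at each is Hurwitz. The set $\mathcal A$ is open.*

(c) *For each $\theta$ with $\xi\notin Z$, almost every plant state belongs to $\mathcal A$.*

(d) *Every state with $\tilde z=0$ and $E<-g\bar c$ belongs to $\mathcal A$, and its solution keeps $\Gamma_3>0$.*

*Proof.* (a) By (2), $\dot z$ and $\ddot z$ decay exponentially. Multiplying the $x$-rows of (1) by $\dot x^T$ gives
$$\dot E=-\dot q^TD\dot q+\Delta,\qquad|\Delta|\le Le^{-at}(1+|\dot x|^2),$$
with $L,a>0$ depending on the solution. Indeed, each term of $\Delta$ contains $\dot z$ or $\ddot z$, is at most quadratic in $\dot x$, and has bounded coefficients. Since $M_{xx}$ is uniformly positive definite along the solution, Gronwall's inequality bounds $E$. This bounds $\dot x$ and $\Psi(q)$.

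(b) Equilibria correspond to critical points of $W=U+\Phi$. From (3), $0\preceq\nabla^2|c|\preceq M_m^2/\ell$. By (12), the functions $\Phi\pm g|c|$ therefore have positive definite Hessians. They are also proper, so each has exactly one critical point.

If $\kappa\ne0$, a critical point of $W$ has $\Gamma=\pm c/|c|$, and $q$ is the critical point of $\Phi\pm g|c|$. This gives two inverted and two hanging equilibria. If $\kappa=0$, then $G=0$ and $\nabla\Phi=g\sigma m_1e_1$, which gives four more equilibria.

At a hanging equilibrium, the $(\alpha,\beta)$-block of $\nabla^2W$ is positive definite, and its Schur complement is $\nabla^2(\Phi-g|c|)\succ0$. So $\nabla^2W\succ0$, and smooth dependence on $\theta$ follows.

The linearization is block triangular, with a Hurwitz servo block. Its other eigenvalues $s$ satisfy
$$(s^2M_{xx}+s\hat D+\nabla^2W)a=0,\qquad \hat D=\operatorname{diag}(0,D),\quad a\ne0 .\tag{19}$$
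Multiplication by $a^*$ shows that $\operatorname{Re}s<0$ unless the $q$-part of $a$ vanishes. In that case $\delta q=\delta\tau_m=0$, which (A1) excludes. The resulting exponential stability is locally uniform in $\theta$, so $\mathcal A$ is open.

(c) Since $\Delta$ is integrable, $E(t)$ converges. On the $\omega$-limit set, $\tilde z=0$ and $E$ is constant, so $\dot q=0$. Each solution in this invariant set is thus a motion of the locked pendulum with the constant load $M_mk=\xi-\nabla\Psi(q)$. For $\xi\notin Z$, Lemma 3 shows that it is an equilibrium. The $\omega$-limit set is connected, so every solution converges to one of the eight equilibria.

At the six equilibria that are not hanging, $\nabla^2W$ has a negative direction. At the inverted ones, $U$ has a nondegenerate maximum in $(\alpha,\beta)$. At those with $\kappa=0$, we have $\partial_\alpha^2U=0$ and $\partial_\alpha\partial_\beta U=-gG'\sigma\ne0$. The smallest eigenvalue of the symmetric matrix in (19) is therefore negative at $s=0$ and positive for large $s$. Hence (19) has a root $s>0$.

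By the center-stable manifold theorem (Shub, 1987), the forward orbits that remain near such an equilibrium lie in a $C^1$ submanifold of positive codimension. The states converging to it lie in countably many preimages of this submanifold under the flow, so they form a null set.

(d) On $\tilde z=0$, the energy $E$ is nonincreasing, and $\Gamma_3\le0$ implies $E\ge U\ge-g\bar c$. Thus the solution and its $\omega$-limit set lie in $\{\Gamma_3>0\}$. The motions (W) and (S) and the six unstable equilibria all meet $\{\Gamma_3\le0\}$. The argument of (c) leaves only a hanging equilibrium. ∎

### 3.5 Third part of the proof: the integral loop

*Proof of Theorem 2.* The set $\mathcal A\cap\{\Gamma_3>0\}$ is an open neighborhood of the hanging equilibria, so a smooth cutoff provides a gate.

Fix one of the two branches of hanging equilibria, and let $y$ be the deviation of the plant state from it. The mass position $\bar q(\xi)$ on this branch solves $\nabla(\Psi-g|c|)(\bar q)=\xi$. Hence $\bar q$ has a positive definite Jacobian, and $\bar q(\xi^*)=q^*$ for $\xi^*=\nabla\Psi(q^*)$. Put $\tilde\theta=(\tilde\xi,\tilde\gamma_o)=(\xi-\xi^*,\gamma_o-\gamma_o^*)$.

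We use a composite Lyapunov function (Khalil, 2002, Chapter 11). Let $A(\theta)$ be the frozen linearization, let $\Lambda(\theta)$ solve $A^T\Lambda+\Lambda A=-I$, and set
$$V_1=y^T\Lambda(\theta)y,\qquad V_2=\tilde\xi^TM_m^{-1}\tilde\xi+\tilde\gamma_o^2 .$$
Choose $b>\max_\Theta V_2$. At $y=0$ we have $(\Gamma_1,\Gamma_2)=-M_m(\bar q-q^*)/|c|$. On the compact convex set $\{V_2\le b\}$, this gives
$$\dot V_2\big|_{y=0}=-2\epsilon\chi\Big(\frac{\tilde\xi^T(\bar q(\xi)-\bar q(\xi^*))}{|c|}+\tilde\gamma_o^2\Big)\le-a\epsilon|\tilde\theta|^2$$
for some $a>0$. Moreover, $\dot\theta=\epsilon\,O(|y|+|\tilde\theta|)$. Thus there are $r,L>0$, independent of $\epsilon$, such that for $V_2\le b$ and $|y|\le r$,
$$\dot V_1\le-\tfrac12|y|^2+L\epsilon|y|(|y|+|\tilde\theta|),\qquad \dot V_2\le-a\epsilon|\tilde\theta|^2+L\epsilon|y||\tilde\theta| .$$
Take $\mu$ so large that $\mathcal S=\{\mu V_1+V_2\le b\}$ lies in $\{|y|<r\}$. For small $\epsilon>0$, Young's inequality gives
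$$\tfrac d{dt}(\mu V_1+V_2)\le-\tfrac\mu4|y|^2-\tfrac{a\epsilon}2|\tilde\theta|^2\qquad\text{on }\mathcal S .$$
So $\mathcal S$ is forward invariant, and its solutions converge exponentially to the target. Applying this to both branches proves (i).

The two sets $\mathcal S$ do not depend on $\epsilon$, and their interiors contain all hanging equilibria with $\theta\in\Theta$. Let $\mathcal K=\operatorname{supp}\chi\cap\{\theta\in\Theta\}$. For $\epsilon=0$, each point of $\mathcal K$ enters one of these interiors in finite time. By continuous dependence and compactness of $\mathcal K$, the same holds for all $\epsilon$ below some $\epsilon^*>0$.

A solution with $\theta(0)\in\Theta$ coincides with the frozen solution until it first meets $\mathcal K$. If it starts in $\mathcal A$, it does meet $\mathcal K$, because $\chi>0$ near the hanging equilibria. It then converges exponentially to the target. If it starts outside $\mathcal A$, it never meets $\mathcal K$ and remains frozen. Statements (ii)–(iv) now follow from Lemma 4. ∎

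**Remark 5 (Sharpness).** For centered rails, (11) says that neither swing frequency equals $\sqrt{g/h}$. If (11) fails, Proposition 1(d) rules out even local exponential stabilization by $C^1$ feedback. If it holds, Theorem 2 applies on every sufficiently small rectangle around $q^*$. Convergence from all states cannot be combined with stability by a continuous static feedback. Two disjoint open basins cannot cover a connected space, and a single basin is ruled out by the torus (Bhat and Bernstein, 2000).

**Remark 6 (An explicit gate).** Suppose that $\bar c\le\ell/3$. Let $\chi$ be a product of smooth cutoffs that is positive exactly where
$$\Gamma_3>\tfrac{\sqrt3}2,\qquad|M_m^{-1}(\xi-\nabla\Psi(q))|<\tfrac g2,\qquad|\dot x|^2+|\tilde z|^2<\delta^2 .$$
Hanging equilibria satisfy these inequalities, since $|M_m^{-1}\nabla\Phi|/g=|(\Gamma_1,\Gamma_2)|\le\frac13$ there. By (12), $\Phi\le\frac\ell{2g}|M_m^{-1}\nabla\Phi|^2$. On the part of the support where $\dot x=0$ and $\tilde z=0$, we therefore have
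$$\frac{E}{g\ell}\le-\frac{\sqrt3}2+\frac16+\frac18<-\frac13 .$$
Over $\Theta$, this part is compact and lies in $\mathcal A$ by Lemma 4(d). Since $\mathcal A$ is open, $\chi$ is a gate for all small $\delta$. Its formula contains neither $q^*$ nor $J$.

**Remark 7 (Known balancing position).** If $q^*$ is known, one may take $\epsilon=0$, $\gamma_o=0$ and $\xi=\nabla\Psi(q^*)$. The force $\tau_m$ then uses only $q$ and $\dot q$. By Lemma 4, the target with $\alpha=\beta=0$ is exponentially stable and (ii) holds. Statement (iv) also holds when $|\beta(0)|<\pi/2$. Kim et al. (2018) set potential shaping aside as unsuitable for this platform, but it succeeds under (12).

## 4. Example

No simulation is reported here. We evaluate the hypotheses using the data of Kim et al. (2018): $h=10$ m, $m_1=m_2=10$ kg, $m=45$ kg and $q^*\approx(-0.431,\,0.434)$ m. That paper does not list the full mass distribution. We assume centered rails and a center of mass that is not above them.

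Then $\ell\ge450$ kg·m, and every position is admissible by Proposition 1(b). Take a stroke of $\pm1$ m and, in SI units,
$$\Psi(q)=-\tfrac K2\big(\log(1-q_1^2)+\log(1-q_2^2)\big).$$
Since $\nabla^2\Psi\succeq KI$, condition (12) holds for every $K>2.18$ N/m. Theorem 2 then applies with any $D\succ0$. Also $\bar c<20.3$ kg·m, so the gate of Remark 6 is available.

For the static law of Remark 7, a release from rest with $q=q^*$ and $\tilde z=0$ has $E=-g\ell\Gamma_3$. Since $\cos87^\circ>20.3/450$, every such release with $|\beta|<\pi/2$ and a tilt of at most $87^\circ$ converges to the target, with both masses inside the stroke.

## 5. Conclusion

For a rigid suspension with PFL servos and an admissible stroke, two moving masses can level the platform exponentially from almost every initial state. Their control law needs neither high gains nor the balancing position. For centered rails and short strokes, the condition for this is the same as the condition for local exponential stabilization.

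The analysis does not cover slack wires, a moving pivot or force saturation, and it treats the yaw input as the generalized force in (1). It establishes the existence of $\epsilon^*$ and of a positive decay rate, but gives no numerical values for them.
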